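# Likelihood ratios and smooth tests of order beyond $n^{2/3}$

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A density can be tested with the likelihood ratio statistic of a log-linear expansion in $m$ orthonormal functions, or with the matching smooth test. Claeskens and Hjort showed that the two statistics share a normal limit under local alternatives when $m$ tends slowly to infinity. For uniformly bounded functions their condition is $m=o(n^{3/20})$. We prove that, for every uniformly bounded system, the likelihood ratio statistic keeps this limit for $m=o(n^{3/4})$ after a deterministic recentring. The exponent is sharp, since for some bounded systems the limiting variance changes at $m\sim cn^{3/4}$.

For the cosine system, the recentred likelihood ratio statistic is equivalent to the smooth statistic for every diverging $m=o(n)$ under the null hypothesis, and for $m=o(n/\log^5n)$ under the local alternatives.

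KEY WORDS: *goodness of fit, growing dimension, local power, log-linear expansions, orthogonal polynomials, smooth test*

## 1. Background, motivation and summary

Suppose that $X_1,\ldots,X_n$ are drawn independently from a density $f$ and that the hypothesis is $f=f_0$. Let $\psi_0=1,\psi_1,\psi_2,\ldots$ be bounded functions, orthonormal with respect to $f_0$, with sample means $\bar\psi_j$. The log-linear family generated by $\psi_1,\ldots,\psi_m$ gives a likelihood ratio statistic and Neyman's (1937) smooth statistic,
$$Z_n=2n\sup_a\Big\{\sum_{j=1}^ma_j\bar\psi_j-\log\int f_0\exp\Big(\sum_{j=1}^ma_j\psi_j\Big)\,\mathrm dx\Big\},\qquad T_n=n\sum_{j=1}^m\bar\psi_j^2. \tag{1.1}$$
Claeskens and Hjort (2004) let $m=m_n\to\infty$ and studied the alternatives
$$f\propto f_0e^{\epsilon b},\qquad \epsilon=\frac{m^{1/4}}{n^{1/2}},\qquad b=\sum_{j\ge1}b_j\psi_j,\qquad \sum_{j\ge1}|b_j|\,\|\psi_j\|_\infty<\infty. \tag{1.2}$$
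Put $B=\sum b_j^2$ and $M_m=\max_{j\le m}\|\psi_j\|_\infty$. Their main result on growing order (Lemma 6 of the preprint) gives $Z_n-T_n=o_p(m^{1/2})$ if $M_mm^{9/4}/n^{1/2}\to0$. If $M_mm^{10/3}/n^{1/2}\to0$, it also gives
$$(Z_n-m)/(2m)^{1/2}\to_d\mathrm N(B/\sqrt2,1). \tag{1.3}$$

The benchmark under the null hypothesis is Portnoy's (1988) rate $m=o(n^{2/3})$, proved for exponential families under moment conditions. Spokoiny (2024) gives related finite-sample expansions. The same rate is the boundary of the $\chi^2$ approximation in several classical problems (He, Meng, Zeng and Xu, 2021) and in logistic regression with Gaussian design (Chardon, Pathak and Zhivotovskiy, 2026). For the latter model, Naumov, Samsonov, Spokoiny and Ulyanov (2026) give error bounds and adjusted critical values. Shen and Xu (2026) approach the rate $n^{2/3}$ for empirical likelihood.

Recentred limits in higher dimension are known where the statistic has a closed form, as for multinomial and Gaussian data (Holst, 1972; Morris, 1975; Jiang and Yang, 2013). We know of none for (1.1) with a general system or with cosines. One obstacle is that the fitted density need not be uniformly close to $f_0$, so a Taylor expansion of the likelihood may fail. We work instead with the convexity of $Z_n$ in $(\bar\psi_1,\ldots,\bar\psi_m)$ and bound the fluctuations of $Z_n-T_n$ directly.

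Section 2 sets up this approach. In Section 3, Theorem 1 proves a recentred form of (1.3) for arbitrary systems under $M_mm^{2/3}/n^{1/2}\to0$. Theorem 2 shows that the resulting rate $n^{3/4}$ for bounded systems cannot be improved, whatever the centring. In Section 4, Theorem 3 treats the cosine system, for all $m=o(n)$ under the null hypothesis and for $m=o(n/\log^5n)$ under (1.2). Section 5 has concluding comments, and two longer proofs are in the Appendix.

## 2. A framework for growing order

From now on $\int$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_s$ refer to the measure $f_0\,\mathrm dx$, and $\|\cdot\|=\|\cdot\|_2$. Sample means are denoted by $P_n$, and $|Y|_N=(\mathrm E|Y|^N)^{1/N}$. Let $\Pi$ be the orthogonal projection on $V=\operatorname{span}(\psi_0,\ldots,\psi_m)$, and put
$$k_x=\sum_{j=1}^m\psi_j(x)\psi_j,\qquad k(x)=k_x(x),\qquad \kappa=1+\sup_xk(x),\qquad \gamma=\kappa/n.$$
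Then $\int k=m<\kappa\le1+mM_m^2$, and $\|g\|_\infty\le\kappa^{1/2}\|g\|$ on $V$. Throughout, $m\to\infty$, $\gamma\to0$ and $n$ is large. Constants $C$ may depend on $b$ and on fixed exponents.

*2.1. The score statistic.* Write the density (1.2) as $f_0(1+h)$. Then $h=\epsilon b+O(\epsilon^2)$ uniformly, $\|\Pi b\|_\infty\le C$ and $\|\Pi h\|_\infty\le C\gamma^{1/2}$. With $u=n^{-1}\sum_ik_{X_i}$ we have $T_n=n\|u\|^2$. The first lemma follows the martingale method of Portnoy (1988).

LEMMA 1. *Under (1.2), $(T_n-m-\epsilon\langle b,k\rangle)/(2m)^{1/2}\to_d\mathrm N(B/\sqrt2,1)$.*

PROOF. The centred vectors $Y_i=k_{X_i}-\Pi h$ satisfy $\|Y_i\|^2\le4\kappa$. Their covariance is within $O(\epsilon)$ of $I_m$ in operator norm. With $S_j=Y_1+\cdots+Y_j$,
$$T_n=P_nk+(n-1)\|\Pi h\|^2+2(1-n^{-1})\langle\Pi h,S_n\rangle+\frac2n\sum_j\langle Y_j,S_{j-1}\rangle.$$
The first term has mean $m+\epsilon\langle b,k\rangle+o(m^{1/2})$ and variance $O(\gamma m)$. The second is $m^{1/2}\{B+o(1)\}$, and the third is $O_p(m^{1/4})$.

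The last term is a martingale. Since $\operatorname{Var}\|S_j\|^2\le C(n\kappa m+n^2m)$, its conditional variances sum to $2m\{1+o_p(1)\}$. Since $\mathrm E\langle Y_j,S_{j-1}\rangle^4\le C\kappa\,\mathrm E\|S_{j-1}\|^4$, the fourth moments of its increments sum to $O(\gamma m^2)$. The martingale central limit theorem (Hall and Heyde, 1980) applies. ■

The remaining estimates of this section hold uniformly for samples from $f_0(1+th)$, $0\le t\le1$, with expectation denoted by $\mathrm E_t$. Let $v$ be $u$ or $u'=u-k_{X_1}/n$, and let $\sigma^2=k/n+(\Pi h)^2$. Then $\sigma^2\le C\gamma$ and $\int\sigma^2\le Cm/n$. The summands of $v(x)$ are bounded by $\gamma^{1/2}\sigma(x)$, so Bernstein's inequality gives $v(x)/\sigma(x)$ a uniformly bounded exponential moment. Minkowski's inequality now yields
$$\Big|\int|v|^je^{2|v|}\Big|_N\le C\gamma^{j/2-1}m/n\qquad(j\ge2,\ N\ge1). \tag{2.1}$$

Let $\lambda=\sup_{g\in V}P_ng^2/\|g\|^2$. This is the top eigenvalue of a sum of independent positive semidefinite matrices of norm at most $\gamma$, and the mean of the sum has norm at most 2. The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives $\Pr(\lambda\ge y)\le(m+1)(2e/y)^{y/\gamma}$ for $y\ge2$. Hence
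$$\mathrm E\lambda^2\le C\quad\text{if }\gamma\log m\text{ is bounded}. \tag{2.2}$$

*2.2. The likelihood ratio as a convex function.* Let $\phi(y)=e^y-1-y$. Optimising over the constant term shows that $Z_n=2n\sup_{g\in V}\{\langle u,g\rangle-\int\phi(g)\}$. This may be infinite, so we introduce the radius $\rho=m/n^{1/2}$ and define, for $v\in V$,
$$F(v)=\max_{g\in V,\ \|g\|\le\rho}\Big\{\langle v,g\rangle-\int\phi(g)\Big\},\qquad D(v)=F(v)-\tfrac12\|v\|^2.$$
Let $g_v$ be the unique maximiser and $r_v=g_v-v$. The function $F$ is convex with gradient $g_v$, and $0\le F(v)\le\rho\|v\|$. Put
$$D_n=2nD(u),\qquad \beta_n=\mathrm E_0D_n.$$
If $\|g_u\|<\rho$, then $Z_n=T_n+D_n$. Whenever $\|g_v\|<\rho$,
$$\Pi(e^{g_v}-1)=v,\qquad\text{that is,}\qquad r_v=-\Pi\phi(g_v). \tag{2.3}$$

LEMMA 2. *Let $v\in V$ with $\|v\|\le\rho$. Put $r=r_v$, $\alpha=\int v^4e^{2|v|}$ and $\alpha'=\int_{|v|>1/2}e^{2|v|}$. Then*
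$$\int e^v\phi(r)\le C\alpha+2\sqrt{\alpha'}\,\|r\|. \tag{2.4}$$
*If also $\kappa\alpha'\le1/400$, then*
$$\|r\|^2\le C(\alpha+\kappa\alpha^2),\qquad \Big|D(v)+\tfrac16\int v^3\Big|\le C\alpha, \tag{2.5}$$
$$|D(v)|+\int|\phi(g_v)-\tfrac12v^2|\le C(\gamma^{1/2}\|v\|^2+\gamma^{-1/2}\alpha). \tag{2.6}$$

PROOF. The identity
$$\phi(v+r)=\phi(v)+(e^v-1)r+e^v\phi(r) \tag{2.7}$$
gives
$$D(v)=\int\{\tfrac12v^2-\phi(v)\}-L(r),\qquad L(r)=\langle\phi(v),r\rangle+\int e^v\phi(r). \tag{2.8}$$
Since $g=v$ is admissible, $L(r)\le0$. For $0\le s\le1$ and all real $y$ one has $sy+\phi(y)\ge-s^2$. Use this with $s=2e^{-v}\phi(v)$ on $\{|v|\le\frac12\}$, and Cauchy–Schwarz on the complement. The result is
$$0\ge L(r)\ge\tfrac12\int e^v\phi(r)-C\alpha-\sqrt{\alpha'}\,\|r\|,$$
which proves (2.4).

Now let $\kappa\alpha'\le1/400$ and $x=\|r\|$. We have $\phi(y)\ge y^2/(2+|y|)$ and $\int_{|v|>1/2}r^2\le\kappa\alpha'x^2$. Therefore
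$$\frac{0.3\,x^2}{2+\kappa^{1/2}x}\le C\alpha+\sqrt{\alpha'}\,x.$$
If $\kappa^{1/2}x\le2$, then $x^2\le C\alpha$, because $\alpha'\le16\alpha$. Otherwise $0.1\,x\kappa^{-1/2}\le C\alpha$. This proves the bound on $\|r\|$. It follows that $\sqrt{\alpha'}\,x$, $\int e^v\phi(r)$ and $|L(r)|$ are all at most $C\alpha$, and (2.8) completes (2.5).

For (2.6), use (2.7) and $|v|^3e^{|v|}\le\gamma^{1/2}v^2+\gamma^{-1/2}v^4e^{2|v|}$. Only $(e^v-1)r$ remains to be bounded. Where $|v|\le\frac12$, separating $|r|\le1$ from $|r|>1$ shows that $|vr|\le C\{\gamma^{1/2}v^2+\gamma^{-1/2}\phi(r)\}$. The rest of the space contributes at most $\sqrt{\alpha'}\,x$. ■

LEMMA 3. *We have $\operatorname{Var}D_n\le Cn\,\mathrm E(P_nr_u^2+\|r_u\|^2)+C\gamma m$.*

PROOF. Let $\widetilde D_n$ be $D_n$ with $X_1$ replaced by an independent copy $\widetilde X$. Convexity of $F$ gives
$$D_n-\widetilde D_n\le2\{r_u(X_1)-r_u(\widetilde X)\}+\|k_{X_1}-k_{\widetilde X}\|^2/n.$$
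The Efron–Stein inequality states that $\operatorname{Var}D_n\le n\mathrm E(D_n-\widetilde D_n)_+^2$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). Now use exchangeability and $\int k^2\le\kappa m$. ■

## 3. Local power for general systems

*3.1. The limit theorem.* Lemma 3 controls $D_n$ around its mean. The next lemma, proved in the Appendix, describes how that mean moves under the alternative.

LEMMA 4. *If $m\gamma^3\to0$, then $\mathrm E_1D_n=\beta_n-\epsilon\langle\Pi b,k\rangle+o(m^{1/2})$.*

THEOREM 1. *Let $m\to\infty$ and $m\gamma^3\to0$, which holds if $M_mm^{2/3}/n^{1/2}\to0$. Then $\beta_n=O(\gamma m)+o(1)$, and under (1.2)*
$$Z_n=T_n+\beta_n-\epsilon\langle\Pi b,k\rangle+o_p(m^{1/2}),$$
$$\frac{Z_n-m-\beta_n-\epsilon\langle b-\Pi b,k\rangle}{(2m)^{1/2}}\to_d\mathrm N(B/\sqrt2,1).$$
*For a uniformly bounded system the growth condition is $m=o(n^{3/4})$.*

PROOF. For $v=u$ or $u'$, let $\mathcal G(v)$ be the event that $\kappa\alpha'\le1/400$, $\|v\|\le\rho/4$ and $\|r_v\|\le\rho/4$. We have $\gamma\le m^{-1/3}$, and $\alpha'\le2^j\int|v|^je^{2|v|}$ for every $j$. By (2.1), each of $\kappa\alpha'$, $\|v\|^2/\rho^2$ and $(\alpha+\kappa\alpha^2)/\rho^2$ is $O(1/m)$ in every norm $|\cdot|_N$. Lemma 2 and Markov's inequality therefore give, for every $N$,
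$$\Pr\{\mathcal G(v)^c\}=O(m^{-N}). \tag{3.1}$$
With the variables restricted to $\mathcal G(v)$, Lemma 2 and (2.1) also give
$$\big|\,\|r_v\|^2\big|_N\le C(\gamma+m\gamma^3)\frac mn,\qquad \Big|\,|D(v)|+\int|\phi(g_v)-\tfrac12v^2|\,\Big|_N\le C\gamma^{1/2}\frac mn. \tag{3.2}$$
Without the restriction, $n\|r_u\|^2$ and $D_n$ are $O(m^2)$ in every $|\cdot|_N$. The exceptional event is thus negligible by (3.1).

Since $P_nr_u^2\le\lambda\|r_u\|^2$, Lemma 3 and (2.2) yield
$$\operatorname{Var}D_n\le Cm(\gamma+m\gamma^3)+o(1)=o(m).$$
On $\mathcal G(u)$ we have $Z_n=T_n+D_n$, so Lemmas 1 and 4 prove both displays. The bound on $\beta_n$ follows from (2.1), (2.5) and $|\mathrm E_0\int u^3|=n^{-2}|\iint k_x(y)^3|\le\kappa m/n^2$. ■

If $M_mm^{3/4}/n^{1/2}\to0$, all the corrections are $o(m^{1/2})$ and (1.3) holds unchanged. For bounded systems this is Portnoy's range. In the full range of Theorem 1, consider the test based on $Z_n$ and its exact null distribution. Its limiting power is $\Phi(B/\sqrt2-z_0)$, where $z_0$ is the normal critical value, whenever $\epsilon\langle b-\Pi b,k\rangle=o(m^{1/2})$. This covers every $b$ with finitely many terms.

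REMARK. Beyond $n^{2/3}$ the smooth test can behave quite differently. Let $A$ have probability $\frac12$, and let $e_2,e_3,\ldots$ be fair signs independent of $A$ and of each other. Take $\psi_1=2\cdot1_A-1$ and $\psi_j=\sqrt2e_j1_A$ for $j\ge2$. Then $\langle\psi_1,k\rangle=m-1$. For $n^{2/3}\ll m\ll n^{3/4}$, Lemma 1 shows that the power of the smooth test tends to 0 at $b=-\psi_1$ and to 1 at $b=\psi_1$. The likelihood ratio test has limiting power $\Phi(1/\sqrt2-z_0)$ at both. ■

*3.2. The exponent $3/4$ is sharp.* In the following example the fitted density almost vanishes on a small set. This makes $Z_n$ unusually sensitive to the number of observations in that set.

THEOREM 2. *Let $f_0$ be uniform on $(0,1)$ and let $c>0$. There are a uniformly bounded orthonormal system and a sequence of pairs $(n,m)$, with $n\to\infty$ and $m\sim cn^{3/4}$, such that under $f_0$*
$$(Z_n-c_n)/(2m)^{1/2}\to_d\mathrm N(0,1+c^4/128)$$
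*for suitable constants $c_n$. Consequently no centring gives a standard normal limit, and no centring makes $Z_n-T_n$ of order $o_p(m^{1/2})$.*

PROOF. We first build one block of $m$ functions, where $m$ is a power of 2. Put $\zeta=m/n$. Take disjoint sets $A,A'$ with probabilities $\frac12$ and $1/m$, and independent fair signs $e_2,\ldots,e_m$, independent of $(1_A,1_{A'})$. The block consists of the functions $\sqrt2e_j1_A$ and the standardised version of
$$s=1_A+(m\zeta/8)1_{A'}.$$
These are orthonormal, and the standardised $s$ is $O(m^{1/2})$. The orthogonal Haar matrix has a first column equal to $m^{-1/2}$ and absolute row sums below 4. Applying it to the block, with $s$ placed first, gives a uniformly bounded basis of the same space. This device is due to Olevskii (1975), and it changes neither statistic.

By convex duality, $Z_n/(2n)$ is the least Kullback–Leibler divergence from $f_0$ among laws that match the sample means of the block. Put
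$$y_j=P_n(e_j1_A),\qquad U=2n\sum_jy_j^2,\qquad x^*=P_ns-\tfrac12.$$
A matching law gives $A$ a mass $p=\frac12+x$ with $x\le x^*$, and gives $e_j$ the conditional mean $y_j/p$ on $A$. The chain rule and Pinsker's inequality bound $2n$ times its divergence from below by
$$\Gamma(x)=4nx^2+U/(1+2x).$$

Let $\xi=\zeta^{1/2}\{nP_n(A')-1/\zeta\}$. Conditioning on which observations fall in $A$ and $A'$ shows that $(U-m)/(2m)^{1/2}$ and $\xi$ tend jointly to independent standard normals. Moreover,
$$x^*=\zeta/8+\zeta^{3/2}\xi/8+O_p(n^{-1/2}).$$
Thus $\Gamma'=-m\{1+o_p(1)\}$ between $\zeta/8$ and $x^*$. As $\Gamma$ is convex, $Z_n\ge\Gamma(x^*)$ with probability tending to one.

For the reverse bound, take $x=x^*$ and give $A'$ no mass. Let the signs be conditionally independent, with the required means on $A$ and mean zero elsewhere. This yields
$$Z_n\le\Gamma(x^*)+O_p\Big(nx^{*4}+n/m+n\sum_jy_j^4\Big)=\Gamma(x^*)+o_p(m^{1/2}).$$
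Since $m\zeta^{3/2}\sim c^2m^{1/2}$, expansion of $\Gamma$ about $\zeta/8$ gives
$$Z_n=c_n+(U-m)-\tfrac18c^2m^{1/2}\xi+o_p(m^{1/2}),$$
which has the stated limit.

To obtain a single system, concatenate blocks built on independent coordinates, obtained by splitting the binary digits of the observation. Choose sizes with $m_1+\cdots+m_{l-1}=o(m_l^{1/2})$, and choose $n_l$ with $m_l\sim cn_l^{3/4}$. Both statistics are additive over blocks. By Lemma 1 and Theorem 1, the first $l-1$ blocks contribute $o_p(m_l^{1/2})$. The final assertion follows from Lemma 1. ■

## 4. The cosine system

Let $f_0$ be uniform on $(0,1)$ and $\psi_j(x)=\sqrt2\cos(j\pi x)$, so that $\kappa=2m+1$. Any other density on the line reduces to this case by the probability integral transform.

THEOREM 3. *Use the cosine system, and let $m\to\infty$.*

*(a) If $m/n\to0$, then under $f_0$*
$$Z_n=T_n+\beta_n+o_p(m^{1/2}), \tag{4.1}$$
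*and $(Z_n-m-\beta_n)/(2m)^{1/2}\to_d\mathrm N(0,1)$.*

*(b) If $m(\log n)^5/n\to0$, then (4.1) also holds under (1.2), and the limit is $\mathrm N(B/\sqrt2,1)$. In this range $\beta_n=\{1+o(1)\}m^2/(8n)+o(m^{1/2})$.*

Here $\langle\psi_j,k\rangle$ is 0 or $2^{-1/2}$ for $j\ge1$, so the terms involving $k$ in Lemma 1 and Theorem 1 are $O(\epsilon)$. By Theorem 1 and a subsequence argument we may assume $m\ge n^{3/5}$, so that $\rho\ge n^{1/10}$. The variables $D_n$ and $\|r_u\|_\infty$ are bounded by fixed powers of $n$. We may therefore ignore events whose probability is $O(n^{-N})$ for all $N$, and we call such events negligible.

We move to the circle with normalised Lebesgue measure, where $V$ becomes the even trigonometric polynomials of degree at most $m$. Let $\mu$ put mass $1/(2n)$ at each angle $\pm\pi X_i$.

*4.1. The null hypothesis.* When $m$ is much larger than $n/\log n$, the sample has gaps much longer than $1/m$, and uniform approximation is lost. We replace it by the following moment bound, proved in the Appendix.

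LEMMA 5. *Let $f=f_0$, $m\to\infty$ and $m/n\to0$. The maximum likelihood density $e^{\widehat g}$ in the cosine model exists almost surely. There are events $\Omega_n$ with $\Pr(\Omega_n^c)\le e^{-m}$ such that $\limsup_n\mathrm E(1_{\Omega_n}\|\widehat g\|_s^s)<\infty$ for every finite $s\ge2$.*

Split the circle into $m$ equal arcs $I_i$, with midpoints $x_i$ and concentric triples $I_i^*$. The Fejér kernel $\mathcal F$ of order $\lceil m/4\rceil$ is at least $m/C$ on $[-3\pi/m,3\pi/m]$. Let $\Xi$ be the step function equal to $1+(\mathcal F*\mu)(x_i)$ on $I_i$. Then $m\mu(I_i)\le C\Xi$ on $I_i$. Every moment of $\Xi(x)$ is bounded, since $\Xi(x)-1$ has mean 1 and is a sum of independent terms in $[0,m/n]$. We also use the Plancherel–Pólya inequality for trigonometric polynomials $p$ of degree at most $m$,
$$m^{-1}\sum_i\sup_{I_i^*}|p|^s\le C\|p\|_s^s. \tag{4.2}$$

PROOF OF THEOREM 3(a). By Lemma 5 and (2.1), the event $\Omega_n\cap\{\|\widehat g\|<\rho,\ \|u\|\le\rho\}$ has a negligible complement. Restrict all expectations to this event. On it $Z_n=T_n+D_n$ and $r=r_u=\widehat g-u$, and $\mathrm E\int r^{24}\le C$.

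By (2.1), $\mathrm E\alpha\le C\gamma^2$ and $\mathrm E\alpha'\le C\gamma^4$. Hence (2.4) gives $\mathrm E\int\min(r^2,1)\le C\gamma^2$. Hölder's inequality on $\{|r|>1\}$ then gives $\mathrm E\|r\|_3^3\le C\gamma^{7/4}$. By (4.2), $P_nr^2\le C\|\Xi\|_3\|r\|_3^2$. Lemma 3 yields
$$\operatorname{Var}D_n\le Cn\gamma^{7/6}+C\gamma m+o(1)=o(m),$$
and Lemma 1 completes the proof. ■

*4.2. Local alternatives.* The main task is to show that the mean of $D_n$ hardly moves. We compare with a rotation invariant problem.

PROOF OF THEOREM 3(b). Extend $\Pi$, $F$, $D$ and $g_v$ to all real trigonometric polynomials of degree at most $m$. By uniqueness of the maximiser, nothing changes for even $v$. Choose $\delta$ with $\gamma\log n\ll\delta^2\ll(\log n)^{-4}$.

The projection $\Pi$ has sup-norm $O(\log m)$. If $\|v\|_\infty\le\delta$, the map $g\mapsto v-\Pi\phi(g)$ is therefore a contraction on $\{\|g\|_\infty\le2\delta\}$. Its fixed point solves (2.3), so it is $g_v$, and $\|r_v\|\le C\delta\|v\|$. Implicit differentiation gives
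$$\nabla^2D(v)=\sum_{j\ge1}(-\Pi\mathcal M)^j,$$
where $\mathcal M$ is multiplication by $e^{g_v}-1$.

Put $\Delta_y(x)=2\sum_{j=1}^m\cos j(x-y)$ and $w(x)=m/(1+m|x|)$, with $|x|$ the distance on the circle. Both $\Delta_0$ and the Dirichlet kernel are bounded in modulus by $Cw$. Also $\int w\le C\log m$ and $w*w\le C(\log m)w$. Summing the series gives
$$|\langle\Delta_y,\nabla^2D(v)\Delta_{y'}\rangle|\le C\delta(\log m)\,w(y-y')\qquad(\|v\|_\infty\le\delta). \tag{4.3}$$

Define $\mathbf D(y_1,\ldots,y_{2n})=2nD\{(2n)^{-1}\sum_l\Delta_{y_l}\}$. Then $D_n$ is distributed as $\mathbf D$ at $n$ independent reflected pairs $(\theta,-\theta)$, where $\theta$ has the even density $1+h$. Consider any mixture of reflected pairs and independent points, all with density $1+th$. The normalised sum of the $\Delta_{y_l}$, with or without two points omitted, has mean $O(\epsilon\log m)=o(\delta)$ in sup-norm. Bernstein's inequality on a grid of $O(m)$ points shows that its sup-norm is at most $\delta/2$ outside a negligible event.

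Hold all but two points fixed, outside that event. By (4.3), as a function of the remaining two,
$$\mathbf D=A(y)+A(y')+R(y,y'),\qquad |R(y,y')|\le Cn^{-1}\delta(\log m)\,w(y-y').$$
Replacing a reflected pair by two independent points preserves both marginals. It therefore changes $\mathrm E\mathbf D$ by $O(n^{-1}\delta\log^2m)$, and replacing all $n$ pairs changes it by $o(1)$.

Let $\Psi(t)=\mathrm E\mathbf D$ for $2n$ independent points with density $1+th$. Rotation invariance and $\int h=0$ give $\Psi'(0)=0$. The additive terms do not contribute to $\Psi''$, so
$$|\Psi''(t)|\le Cn^2\epsilon^2\cdot n^{-1}\delta\log^2m+o(1)=o(m^{1/2}).$$
Thus $\mathrm E_1D_n=\beta_n+o(m^{1/2})$. Lemma 3, (2.2) and $\|r_u\|\le C\delta\|u\|$ give $\operatorname{Var}D_n=o(m)$. This proves (4.1), and Lemma 1 gives the limit.

It remains to evaluate $\beta_n$. If $\|u\|_\infty\le\delta$ and $\|r\|_\infty\le3\delta$, then $L(r)=\langle\Pi\phi(u),r\rangle+\frac12\{1+O(\delta)\}\|r\|^2$ in (2.8). Both $r_u$ and $-\Pi\phi(u)$ lie in this range. Hence
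$$D(u)=-\tfrac16\int u^3-\tfrac1{24}\int u^4+\tfrac18\|\Pi u^2\|^2+O\Big(\delta\int u^4\Big).$$
For $i,j,l\ge1$, the integral $\int\psi_i\psi_j\psi_l$ is $2^{-1/2}$ if one index is the sum of the other two, and is zero otherwise. Its squares over $i,j,l\le m$ sum to $\tau=\frac32\binom m2$. Expanding in the independent observations gives
$$n^2\mathrm E_0\!\int u^3=\tau\sim\tfrac34m^2,\qquad n^2\mathrm E_0\!\int u^4\sim3\|k\|^2\sim3m^2,$$
$$n^2\mathrm E_0\|\Pi u^2\|^2\sim\|\Pi k\|^2+2\tau\sim\tfrac52m^2.$$
Therefore $\beta_n\sim2(-\frac18-\frac18+\frac5{16})m^2/n=m^2/(8n)$. ■

## 5. Concluding comments

*5.1. Calibration.* In Theorems 1 and 3, $m+\beta_n$ may be replaced by the null median of $Z_n$. A test calibrated by simulation thus needs no formula for $\beta_n$. The centring cannot simply be dropped. For cosines with $m\sim cn^{2/3}$, Theorem 3(b) gives $(Z_n-m)/(2m)^{1/2}$ the null limit $\mathrm N(c^{3/2}/(8\sqrt2),1)$.

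*5.2. Questions left open.* We have not removed the logarithmic factor from Theorem 3(b), and we prove nothing for $m$ proportional to $n$. For histograms the two tests differ in local power in the proportional range (Holst, 1972; Quine and Robinson, 1985). We expect the same for cosines. Composite hypotheses and data-driven orders are also outside the present results.

## Appendix

*Proof of Lemma 4.* We use (3.1) and (3.2), which were proved without this lemma. All estimates are uniform in $t$, and $\mathrm E=\mathrm E_t$. Put $d=k_{X_1}/n$, so that $u=u'+d$, and define
$$Q=n\{F(u)-F(u')-\langle g_{u'},d\rangle-\tfrac12\|d\|^2\},$$
$$Q'=n\{F(u')-F(u)+\langle g_u,d\rangle-\tfrac12\|d\|^2\}.$$
Then $D_n=2nD(u')+2\langle r_{u'},k_{X_1}\rangle+2Q$. Differentiating the product density and using symmetry gives
$$\frac{\mathrm d}{\mathrm dt}\mathrm E_tD_n=2n\,\mathrm E\langle r_{u'},h\rangle+O(n\epsilon\,\mathrm E|Q|).$$
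Since $n\epsilon^2=m^{1/2}$, it suffices to prove
$$\mathrm E\langle r_{u'},h\rangle=-\frac{\epsilon}{2n}\langle\Pi b,k\rangle+o(\epsilon^2),\qquad \mathrm E|Q|=o(\epsilon). \tag{A.1}$$

Two kinds of error are harmless. First, $\gamma^{1/2}m/n\le\epsilon\gamma m^{1/4}=o(\epsilon)$. Second, the variables $\|r_v\|$, $\|v\|^2$, $\langle r_u,u\rangle$ and $n\|d\|^2$ are $O(m^2n^{-1/2})$ in $|\cdot|_2$. By (3.1), their expectations over the exceptional events are $o(\epsilon)$. The same holds for the negative parts of $Q$ and $Q'$, which are at most $n\|d\|^2/2$ by convexity.

On $\mathcal G(u')$, (2.3) gives
$$\langle r_{u'},h\rangle=-\epsilon\langle\phi(g_{u'}),\Pi b\rangle+O(\epsilon^2\|r_{u'}\|).$$
Also $\mathrm Eu'(x)^2=\{1+O(\epsilon)\}k(x)/n+O(\{\Pi h(x)\}^2)$. Together with (3.2) and $\|\Pi b\|_\infty\le C$, this proves the first part of (A.1).

On $\mathcal G(u)\cap\mathcal G(u')$, insert $g_{u'}+d$ in the maximisation defining $F(u)$, and $g_u-d$ in the one defining $F(u')$. Both are admissible. Since $|d|\le\gamma$, we have $\phi(\pm d)\le(1+\gamma)d^2/2$. By (2.3) and (2.7),
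$$Q\ge-n\int(\gamma+|e^{g_{u'}}-1|)d^2,\qquad Q'\ge-n\int(\gamma+|e^{g_u}-1|)d^2.$$
Take the expectation of the first integral over $\mathcal G(u')$. By independence, $nd^2$ may be replaced by $2k/n$. Take the expectation of the second over the symmetric event $\mathcal G(u)$. By exchangeability, $nd(y)^2$ may be replaced by $P_nk_y^2/n\le\lambda k(y)/n$. Now
$$n^{-1}\int|e^g-1|\,k\le(\gamma m/n)^{1/2}\|g\|+\gamma\int\phi(g).$$
By (2.1), (2.2) and (3.2), both expectations are $O(\gamma^{1/2}m/n)$. Thus $\mathrm E(Q_-+Q'_-)=o(\epsilon)$.

Finally $Q+Q'=\langle r_u-r_{u'},k_{X_1}\rangle$, so
$$\mathrm E(Q+Q')=\mathrm E\langle r_u,u\rangle-t\,\mathrm E\langle r_{u'},h\rangle.$$
The second term is $o(\epsilon)$ by the first part of (A.1). The first term is $o(\epsilon)$ by (3.2), because $\langle r_u,u\rangle=D(u)+\int\{\phi(g_u)-\frac12u^2\}$. Hence $\mathrm E|Q|\le\mathrm E(Q+Q')+2\mathrm E(Q_-+Q'_-)=o(\epsilon)$. ■

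*Proof of Lemma 5.* A nonzero element of $V$ has at most $m<n$ zeros in $[0,\pi]$. The concave function $g\mapsto\int g\,\mathrm d\mu-\int e^g$ therefore tends to $-\infty$ along every ray, almost surely, and has a maximiser $g=\widehat g$. With $q=e^g$, the likelihood equations and symmetry give
$$\int pq=\int p\,\mathrm d\mu\quad\text{for all trigonometric polynomials }p\text{ of degree}\le m. \tag{A.2}$$

Let $\varphi$ be the orthonormal polynomial of degree $m$ for $\mu$, and let $\varphi^*(z)=z^m\overline{\varphi(1/\bar z)}$. Let $K$ be the reproducing kernel in $L^2(\mu)$ of the polynomials in $z$ of degree at most $m$. Then $\varphi^*$ has no zeros in the closed unit disc, and the Christoffel–Darboux formula reads
$$(1-z\bar\zeta)K(z,\zeta)=\varphi^*(z)\overline{\varphi^*(\zeta)}-z\bar\zeta\,\varphi(z)\overline{\varphi(\zeta)}; \tag{A.3}$$
see Simon (2005, Sections 1.7 and 2.2). The other classical inequalities used below are in Zygmund (1959) and Garnett (1981).

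Steps 1 to 4 bound the moments of $\varphi$, and Step 5 transfers the bounds to $g$. The idea in Step 3, of controlling orthogonal polynomials through the mean oscillation of a logarithm, appears in Bessonov and Denisov (2021) for measures in the Szegő class.

*Step 1: a weighted sampling inequality.* Divide the circle into cells of length $\delta=\pi/(J_0m)$, starting at 0, where $J_0$ is a large even integer. Call a cell thin if its $\mu$-mass is less than half its normalised length. For $1\le\ell\le m$, let $\mathcal I_\ell(x)$ consist of $2J_0\ell$ consecutive cells, beginning with that of $x$. Let $\iota_\ell(x)$ indicate that more than half of them are thin.

Set $\Omega_n=\{\iota_m=0\}$. On $\Omega_n$, let $\ell(x)$ be the least $\ell$ with $\iota_\ell(x)=0$, and put
$$W(x)=\sup_y\frac{e^{C_1\ell(y)}}{1+m|x-y|}.$$
We claim that, for suitable absolute constants $J_0$ and $C_1$, every complex trigonometric polynomial of degree at most $m$ satisfies
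$$\int|p|^2/W\le\int|p|^2\,\mathrm d\mu. \tag{A.4}$$

Since $W(y)\le(1+m|x-y|)W(x)$, translation by $y$ has norm at most $(1+m|y|)^{1/2}$ in $L^2(1/W)$. M. Riesz's formula
$$p'(x)=\frac1{4m}\sum_{j=1}^{2m}\frac{(-1)^{j+1}p(x+t_j)}{\sin^2(t_j/2)},\qquad t_j=\frac{(2j-1)\pi}{2m},$$
then shows that differentiation has norm at most $Cm$ on these polynomials, with $C$ absolute.

Suppose $\ell(x)=\ell$, and put $d=J_0\ell/2$ and $\mathcal I=\mathcal I_\ell(x)$, an interval of length $4d\delta$. From every second non-thin cell of $\mathcal I$ choose a point where $|p|^2\le4J_0m\int_{\mathcal I}|p|^2\,\mathrm d\mu$. This supplies $d$ nodes with $|y_i-y_j|\ge|i-j|\delta$. On $\mathcal I$, the moduli of their algebraic Lagrange polynomials sum to at most $(8d)^{d-1}/(d-1)!\le C^d$. The interpolation remainder is at most $(4e\delta)^d\sup_{\mathcal I}|p^{(d)}|$, and
$$\sup_{\mathcal I}|p^{(d)}|^2\le Cm\int_{\mathcal I}\big(|p^{(d)}|^2+m^{-2}|p^{(d+1)}|^2\big).$$
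Divide the resulting bound on $|p(x)|^2$ by $W(x)$ and integrate. Each $y$ belongs to $\mathcal I_\ell(x)$ for a set of $x$ of measure $\ell/m$, and for such $x$ we have $1/W(x)\le(1+2\pi\ell)/W(y)$. Hence, with $C$ absolute,
$$\int_{\ell(x)=\ell}|p|^2/W\le C^{J_0\ell}e^{-C_1\ell}\int|p|^2\,\mathrm d\mu+(C/J_0)^{J_0\ell}\int|p|^2/W.$$
Choose $J_0$ and then $C_1$ so that each of the two coefficients sums over $\ell$ to at most $\frac12$. This proves (A.4).

*Step 2: the diagonal of the kernel.* Let $J$ be another large integer, and let $\nu$ be the histogram density of $\mu$ on cells of length $\pi/(Jm)$. Write $\mathcal P[\cdot]$ for the Poisson integral, and put
$$Y=|\nu-1|+1/J,\qquad S=\{\mathcal P[Y^4]\,\mathcal P[e^{2C_1\ell}]\}^{1/4},\qquad \Lambda(z)=(1-|z|^2)K(z,z).$$
We claim that, with $C$ independent of $J$,
$$|\log\Lambda|\le CS,\qquad\Lambda\le C(1+S)^2\qquad\text{for }|z|\le r_0=1-J/m. \tag{A.5}$$

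Let $\tilde\mu$ be the de la Vallée Poussin mean of $\mu-\mathrm dx$ that preserves frequencies up to $m$. Its kernel, and the derivative of that kernel divided by $m$, are bounded by $C\omega$, where $\omega(x)=m/(1+m|x|)^2$. Comparing $\mu$ with $\nu$ cell by cell gives $|\tilde\mu|\le C\omega*Y$. The same comparison gives $|\mathcal P[\mu]-1|\le C\mathcal P[Y]\le CS$.

We also have $W^2\le C\omega*e^{2C_1\ell}$. For $|z|\le r_0$, convolution with $\omega$ increases the Poisson kernel at $z$ by at most a constant factor. Jensen's and the Cauchy–Schwarz inequalities thus give $\mathcal P[\tilde\mu^2W]\le CS^2$.

Put $\pi_z(\zeta)=\sum_{j=0}^m(\bar z\zeta)^j$. Then $(1-|z|^2)|\pi_z|^2$ is at most $(1+|z|^{m+1})^2$ times the Poisson kernel. Every polynomial $p$ of degree at most $m$ satisfies
$$p(z)=\int p\bar\pi_z\,\mathrm d\mu-\int p\bar\pi_z\tilde\mu.$$
Recall that $K(z,z)=\max_p|p(z)|^2/\int|p|^2\,\mathrm d\mu$. Take $p=\pi_z$ for a lower bound, and use Cauchy–Schwarz with (A.4) for an upper bound. This gives
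$$\frac{1-|z|^{m+1}}{\mathcal P[\mu]^{1/2}}\le\Lambda^{1/2}\le(1+|z|^{m+1})\{\mathcal P[\mu]^{1/2}+\mathcal P[\tilde\mu^2W]^{1/2}\}.$$
Since $|z|^{m+1}\le e^{-J}\le1/J\le S$, (A.5) follows.

*Step 3: mean oscillation.* The Blaschke product $\chi=z\varphi/\varphi^*$ vanishes at 0. By (A.3),
$$H:=-\log(1-|\chi|^2)=\log|\varphi^*|^2-\log\Lambda.$$
Let $\mathrm M_z$ denote the average over $|\zeta|=r_0$ with respect to harmonic measure at $z$. Put $\sigma(\zeta)=|\chi(\zeta)-\chi(z)|/|1-\overline{\chi(z)}\chi(\zeta)|$. Then
$$-\log(1-\sigma^2)=H(z)+H(\zeta)+\log|1-\overline{\chi(z)}\chi(\zeta)|^2.$$
The last term and $\log|\varphi^*|$ are harmonic, and $S$ is superharmonic. So (A.5) gives
$$\mathrm M_z\{-\log(1-\sigma^2)\}=\mathrm M_zH-H(z)=\log\Lambda(z)-\mathrm M_z\log\Lambda\le CS(z).$$
As a function of $\chi$, $H$ is 1-Lipschitz for the hyperbolic distance. Hence
$$|H(\zeta)-H(z)|\le\log\frac{1+\sigma}{1-\sigma}\le2\sigma-\log(1-\sigma^2),$$
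and therefore
$$\mathrm M_z|H-H(z)|\le C\{S(z)+S(z)^{1/2}\}. \tag{A.6}$$

For a dyadic arc $I$ of normalised length $|I|$ and midpoint $x_I$, put $z_I=r_0(1-|I|)e^{ix_I}$. Harmonic measure at $z_I$ dominates a constant times the uniform law on $I$. Fix $t\ge1$ and a small $\eta>0$. Let $I(x)$ be the largest dyadic arc containing $x$ such that $S(z_I)>\eta$ or $|I|\le1/m$. Let $H^\sharp(x)$ be the average of $H(r_0e^{iy})$ over $y\in I(x)$. If $I(x)$ is the whole circle, set $H^\sharp=0$ instead.

By (A.6) and $H(0)=0$, both the mean and the dyadic BMO norm of $H^\sharp$ are at most $C\eta^{1/2}$. The John–Nirenberg inequality gives $\int e^{2tH^\sharp}\le C$ once $\eta=\eta(t)$ is small enough.

If $I$ is the parent of $I(x)$, then $|H^\sharp(x)-H(z_I)|\le C$ by (A.6). The hyperbolic distance from $z_I$ to $r_0e^{ix}$ is at most $C+\log(1+m|I(x)|)$. The Schwarz–Pick lemma now gives
$$H(r_0e^{ix})\le H^\sharp(x)+C+\log(1+m|I(x)|).$$
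When $I(x)$ is the whole circle, this follows from $\chi(0)=0$. Consequently
$$\int e^{tH(r_0e^{ix})}\le C\Big\{\int(1+m|I(x)|)^{2t}\Big\}^{1/2}. \tag{A.7}$$

*Step 4: long stopping arcs are rare.* Put $\Theta=1+\sum_{\ell\le m}e^{2C_1\ell}\iota_\ell$, so that $e^{2C_1\ell(x)}\le e^{2C_1}\Theta(x)$ on $\Omega_n$. On $\Omega_n$ we have $S(z)\le C/J$ unless one of the following occurs:
$$\mathcal P[\Theta](z)>2,\qquad\mathcal P[(\nu-1)_+^4](z)>J^{-4},\qquad\mathcal P[(\nu-1)_-^4](z)>J^{-4}. \tag{A.8}$$
Fix $J$ so that $C/J\le\eta$.

Each variable in (A.8) is monotone in the set of observations, when the mass $1/(2n)$ per point is held fixed. A Poisson variable of mean $n$ has median $n$. At the cost of a factor 2 in probabilities and moments, we may therefore take a Poisson sample size. The cell counts on the upper half circle are then independent, with means tending to infinity.

It follows that $\nu(x)-1\to0$ in every $|\cdot|_N$. A union bound gives $\Pr\{\iota_\ell(x)=1\}\le\vartheta_n^\ell$ with $\vartheta_n\to0$. In particular $\Pr(\Omega_n^c)\le2\vartheta_n^m\le e^{-m}$ and $|\Theta(x)-1|_N\to0$. Hence $S(z)1_{\Omega_n}$ has bounded moments of every order.

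The variable $\mathcal P[\iota_\ell](z_I)$ is an average over cells with weights at most $C/(m|I|)$. Each window meets only $O(\ell)$ other windows or their reflections, so the terms split into $O(\ell)$ classes of independent variables. The Marcinkiewicz–Zygmund inequality gives, for $N\ge2$,
$$\big|\mathcal P[\iota_\ell](z_I)-\mathrm E\mathcal P[\iota_\ell](z_I)\big|_N\le C\ell\,\vartheta_n^{\ell/N}(m|I|)^{-1/2}.$$
These bounds are summable against $e^{2C_1\ell}$. The same argument, with two classes, applies to $(\nu-1)_\pm^4$. Each event in (A.8) therefore has probability at most $C(m|I|)^{-N/2}$ at $z=z_I$.

Take $N>4t$ and sum over dyadic lengths. This shows that (A.7) has bounded expectation on $\Omega_n$. Now $|\varphi^*|^2=\Lambda e^H$, and monotonicity of integral means gives
$$\|\varphi\|_t=\|\varphi^*\|_t\le r_0^{-m}\|\varphi^*(r_0\,\cdot)\|_t,\qquad r_0^{-m}\le e^{2J}.$$
By (A.5) and Cauchy–Schwarz,
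$$\limsup_n\mathrm E(1_{\Omega_n}\|\varphi\|_t^t)<\infty\qquad\text{for every }t\ge1. \tag{A.9}$$

*Step 5: from $\varphi$ to $g$.* Fix $s\ge2$, and let $t$ be large in terms of $s$. With the arcs of Section 4.1, let $A$ be the step function equal to $1+m^{-2}\sup_{I_i^*}|g''|$ on $I_i$. By (4.2) and Bernstein's inequality for derivatives, $\|A\|_s\le C(1+\|g\|_s)$. By (A.2), $m\int_{I_i^*}q\le C\Xi$ on $I_i$.

For $|y|\le m^{-1}A(x)^{-1/2}$ we have $g(x+y)+g(x-y)\ge2g(x)-1$. Hence $q(x+y)+q(x-y)\ge2e^{-1/2}q(x)$, and integration in $y$ gives $q\le C\Xi A^{1/2}$. Using the local mass bound once more,
$$\int q^{2s+1/2}\le C\int\Xi^{2s+1/2}A^{s-1/4}.$$
By Hölder's inequality,
$$\|q\|_{2s+1/2}^2\le C\|\Xi\|_t^2\|A\|_s^{\theta},\qquad\theta=\frac{4s-1}{4s+1}<1. \tag{A.10}$$

Let $G=Cm^{-1}\sum_i\log\{C\Xi(x_i)A(x_i)\}\,\mathcal F(\cdot-x_i)$. For large $C$, this is a trigonometric polynomial of degree at most $m$ with $G\ge\max(g,0)$. Since $m^{-1}\sum_i\mathcal F(\cdot-x_i)=1$ and $\log y\le ty^{1/t}$, Jensen's inequality gives
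$$\|G\|_t\le C(\|\Xi\|_t\|A\|_s)^{1/t}. \tag{A.11}$$

By the Fejér–Riesz theorem, $G-g=|p|^2$ on the circle for a polynomial $p$ of degree at most $m$. By (A.2), $p(z)=\int K(z,\cdot)pq$. With $P_+$ the Riesz projection, (A.3) turns this into
$$p=\varphi^*P_+(\overline{\varphi^*}pq)-z\varphi\,P_+(\overline{z\varphi}\,pq).$$
The projection $P_+$ is bounded on $L^a$ for $1<a<\infty$, and $|p|q\le1+qG^{1/2}$. Hölder's inequality gives
$$\|p\|_{2s}\le C\|\varphi\|_t^2\|pq\|_{2s+1/4}\le C\|\varphi\|_t^2\big(1+\|q\|_{2s+1/2}\|G\|_t^{1/2}\big).$$
Combine this with $\|g\|_s\le\|G\|_s+\|p\|_{2s}^2$, (A.10) and (A.11) to obtain
$$1+\|g\|_s\le C(1+\|\varphi\|_t)^4\|\Xi\|_t^3\,(1+\|g\|_s)^{\theta+1/t}.$$
For large $t$ the last exponent is below 1. Thus $\|g\|_s$ is bounded by a constant times a fixed power of $(1+\|\varphi\|_t)\|\Xi\|_t$. The lemma follows from (A.9) and the moment bounds for $\Xi$. ■
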